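# Beyond Root-$n$: Optimal Confidence Intervals for Average Treatment Effects from Multiple Confounded Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

An unconfounded dataset of size $n$ gives a confidence interval (CI) of length $n^{-1/2}$ for the average treatment effect (ATE). Existing methods that add confounded records and remain valid improve only the constant. We show that the rate itself can improve. In our setting, $N$ confounded records come from several hospitals that serve one population under different, unknown treatment policies, and the small dataset records the confounder that the hospitals omit. We construct a prediction-powered CI that is valid in finite samples for every population, and we determine the exact asymptotic length of the shortest valid CI. When the hospitals follow logistic policies with different intercepts and the outcome is informative about a continuous confounder, the optimal length is of order $n^{-(1-\kappa)/2}N^{-\kappa/2}$ for $N$ up to nearly $n^2$. The exponent $\kappa\in(0,1)$ is an explicit harmonic measure, and in a symmetric case the length is $(nN)^{-1/4}$. This holds although the confounded data do not identify the ATE. Concatenating the datasets removes the improvement in rate.

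## 1 Introduction

Medical evidence on a treatment often consists of one carefully documented study and many routine records. The study supports valid inference on the *average treatment effect (ATE)* but is small. The records are plentiful but confounded. We ask *how much the confounded records can shorten a valid confidence interval (CI)*.

**Motivating example:** A specialist registry measures a severity score $U$ for $n$ patients. Physicians at $K$ general hospitals also respond to severity when they prescribe, but the score never enters their $N$ records. Some of these hospitals prescribe more readily than others.

Wang et al. (2025) address this kind of problem with prediction-powered inference (PPI). They average an estimated conditional effect over the large dataset and correct the average on the small one. They let the propensity score differ between datasets, and they handle additional datasets by concatenation. Their variance cannot fall below the outcome noise of the small dataset divided by $n$, however large $N$ is. Impossibility results in related models suggest that the rate $n^{-1/2}$ is the price of validity (Chen et al., 2021; Meng & Li, 2026).

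**Our method:** We keep the hospitals separate and let the predictor use each patient's treatment and outcome. The resulting CI needs no model or bound for the confounding bias. In the logistic model of Section 5, its length has the order that an unconfounded study with
$$n^{1-\kappa}N^{\kappa}$$
patients would give. No valid CI has a smaller order.

**Intuition behind our method:** A hospital that treated everyone would be unconfounded. A signed combination of real hospitals can imitate such a hospital up to a small residual, and the small dataset then only has to estimate the contribution of that residual. The difficulty is that the policies depend on $U$, so they must be learned through the small dataset. The error in doing so would cancel the gain. We therefore use predictors whose mean is the same under every policy, and we let the CI widen when the data do not confirm this property.

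Our **main contributions** are the following:

1. We construct a CI with finite-sample coverage and prove an oracle inequality for its length (Theorems 4.2 and 4.3).
2. We find the shortest possible asymptotic length, including its constant (Theorem 4.4).
3. We prove matching upper and lower bounds of order $n^{-(1-\kappa)/2}N^{-\kappa/2}$, and we show that concatenated data allow only $n^{-1/2}$ (Theorem 5.2).

## 2 Related Work

**ATE inference from multiple datasets:** The closest methods are those of Wang et al. (2025) and Jung & Yang (2026), which build on PPI (Angelopoulos et al., 2023). Jung & Yang show that the gain from their PPI correction is capped by the variance of the conditional effect. Other work models the bias (Kallus et al., 2018) or indexes CIs by its size (Lin et al., 2026). Chen et al. (2021) and Meng & Li (2026) prove, in models with an unrestricted bias, that valid CIs cannot improve in rate. Section 6 relates our results to theirs.

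Our data structure is that of validation studies (Robins et al., 1994; Yang & Ding, 2020). There the small dataset is sampled from the large one, so both share one treatment policy. Here every dataset has its own unknown policy.

**Instruments and bridge functions:** In our model the hospital is an instrument. Extrapolating to an instrument value at which everyone is treated is a classical idea (Heckman, 1990; Brinch et al., 2017; Mogstad et al., 2018). Our matched predictors are analogues of the bridge functions of Miao et al. (2018). They are also related to the linear relation between potential-outcome laws that Han & Xu (2023) assume. These works use such structure for identification. Our coverage does not rely on it, and in Section 5 the instrument does not identify the ATE. The efficiency gain is an instance of overidentification in the sense of Chen & Santos (2018).

**Analytic continuation:** Power laws with harmonic-measure exponents are known in the stability theory of analytic continuation (Trefethen, 2020; Grabovsky & Hovsepyan, 2020). Lemma A.2 adapts this classical method, with an extremal function of Zolotarev type. To our knowledge, its role in combining causal datasets is new.

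## 3 Problem Setup

**Setting:** A patient has covariates $W=(X,U)\in[0,1]^d$ and potential outcomes $Y(0),Y(1)\in[0,1]$, with joint law $Q$. The small dataset $\mathcal D^0$ has $n$ records of $(W,A,Y)$, where $A\in\{0,1\}$ is the treatment and $Y=Y(A)$. Each large dataset $\mathcal D^1,\dots,\mathcal D^K$ has $N/K\ge n$ records of $(X,A,Y)$. All records are independent.

**Target estimand:** We seek a CI for $\tau=\mathbb E[Y(1)-Y(0)]$. We write $\mu_a(w)=\mathbb E[Y(a)\mid W=w]$.

**Assumption 3.1 (One population).** In every dataset, $(W,Y(0),Y(1))\sim Q$. Given these variables, $A\sim\mathrm{Bernoulli}(\pi_k(W))$ in $\mathcal D^k$.

**Assumption 3.2 (Policies).** The unknown policies $\pi_0,\dots,\pi_K$ belong to a known class $\mathcal G$ of functions into $[\varepsilon,1-\varepsilon]$. For some $\gamma\in(0,1)$, the sup-norm covering numbers satisfy
$$\log\mathcal N(t,\mathcal G)\le Ct^{-2\gamma},\qquad 0<t\le1.\tag{1}$$

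For example, $\mathcal G$ can be a ball of $C^p([0,1]^d)$ with $p>d/2$, restricted to values in $[\varepsilon,1-\varepsilon]$. We call this a $C^p$ ball.

Assumption 3.1 is stronger than the formal assumption of Wang et al. (2025), who require only a common covariate law. Under that requirement alone, the outcomes in the large datasets place no restriction on $\tau$.

Write $P=(Q,\pi_0,\dots,\pi_K)$. An interval $\mathcal C$ is **valid** if $P(\tau\in\mathcal C)\ge1-\alpha$ for *every* $Q$ and *all* policies in $\mathcal G$. Here $\alpha\in(0,1/2)$ is fixed.

We call $Q$ **complete** if every bounded $f$ with $\mathbb E[f(W)\mid X,Y(a)]=0$ for both $a$ vanishes almost surely. Completeness will affect the length of our CI but not its validity.

**Notation:** $\mathbb E_k$ and $\mathrm{Var}_k$ refer to a record of $\mathcal D^k$. The norm of $L^2(Q)$ is $\|\cdot\|_2$, and $|\mathcal C|$ is the length of $\mathcal C$. For a policy $g$, put $g(1|w)=g(w)$ and $g(0|w)=1-g(w)$. Constants $c,C>0$ may change between lines and do not depend on $n$, $N$ or $K$.

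## 4 Our Method for ATE Inference from Multiple Confounded Datasets

**Overview:** We define **(A)** a measure of fit, **(B)** a rectifier, **(C)** a set of plausible policies, and **(D)** the CI.

Fix $\delta\in(0,\alpha/3)$ and assume $n\ge2/\delta$. Set aside a fraction $\delta$ of each dataset, rounded up, as a *pilot* sample. Let $\mathbb P_k'$ denote the pilot average in $\mathcal D^k$. Let $\mathbb P_k$ denote the average over the remaining *main* sample, which has size $n_k$.

**Step A: Measure of fit.** A *predictor* $\eta$ consists of a function $m(w,a)$ and, for $k=1,\dots,K$, functions $h_k(x,a,y)$ and $\bar h_k(w)$. The measure of fit is $\sum_{k\ge1}\mathbb P_kh_k$. We call $\eta$ **matched** if, for both $a$ and all $k$,
$$m(W,a)=\mu_a(W),\qquad \mathbb E[h_k(X,a,Y(a))\mid W]=\bar h_k(W).\tag{2}$$

We search over predictors whose components lie in a normed space $\mathcal F$. Its norm must dominate the sup norm, and its unit ball must satisfy (1). An example is $C^p$ with $\gamma=(d+1)/(2p)<1$. The size of a predictor is
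$$B(\eta)=1+\|m\|_{\mathcal F}+\sum_{k\ge1}\big(\|h_k\|_{\mathcal F}+\|\bar h_k\|_{\mathcal F}\big).$$

**Step B: Rectifier.** For candidate policies $g=(g_0,\dots,g_K)$, define
$$
\begin{aligned}
\Delta_{g,\eta}(w,a,y)={}&m(w,1)-m(w,0)+\frac{2a-1}{g_0(a|w)}\{y-m(w,a)\}\\
&-\sum_{k\ge1}\Big[\bar h_k(w)+\frac{g_k(a|w)}{g_0(a|w)}\{h_k(x,a,y)-\bar h_k(w)\}\Big],
\end{aligned}\tag{3}
$$
and set
$$\hat\tau(g,\eta)=\mathbb P_0\Delta_{g,\eta}+\sum_{k\ge1}\mathbb P_kh_k .$$
The first line of (3) is the augmented inverse-propensity score. Each bracket is a doubly robust score for the mean of $h_k$ under policy $g_k$ (Dudík et al., 2011). The rectifier of Wang et al. (2025) is the case in which $h_k=\bar h_k$ depends only on $x$.

**Lemma 4.1.** *If $g=\pi$, or if $\eta$ is matched, then $\mathbb E\hat\tau(g,\eta)=\tau$.*

*Proof.* See Appendix A.1. ∎

**Step C: Plausible policies.** Let $\Phi$ be the Hilbert-space feature map of the kernel $e^{-|v-v'|}$, in the dimension of its argument. Thus $\|\Phi\|=1$. Put
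$$\hat\Gamma_0(g)=\mathbb P_0'\big[(A-g_0(W))\Phi(W)\big],\qquad
\hat\Gamma_k(g)=\mathbb P_0'\Big[\frac{g_k(A|W)}{g_0(A|W)}\Phi(X,A,Y)\Big]-\mathbb P_k'\Phi(X,A,Y),$$
$$\hat\Pi=\Big\{g\in\mathcal G^{K+1}:\ \sum_{k=0}^K\|\hat\Gamma_k(g)\|^2\le\frac{2(K+1)}{\varepsilon^2\delta^2n}\Big\}.$$
A policy is thus plausible for hospital $k$ if reweighting $\mathcal D^0$ by it reproduces that hospital's data.

**Step D: Constructing CIs.** Let $z_\delta=z_{1-(\alpha-3\delta)/2}$ be the standard normal quantile. Using unbiased sample variances on the main samples, put
$$\hat s(g,\eta)^2=\widehat{\mathrm{Var}}_0(\Delta_{g,\eta})/n_0+\sum_{k\ge1}\widehat{\mathrm{Var}}_k(h_k)/n_k .$$
Following the principle of Berger & Boos (1994), we guard against all plausible policies:
$$\mathcal C(\eta)=\Big[\inf_{g\in\hat\Pi}\hat\tau(g,\eta)-\hat w,\ \sup_{g\in\hat\Pi}\hat\tau(g,\eta)+\hat w\Big],\qquad \hat w=z_\delta\sup_{g\in\hat\Pi}\hat s(g,\eta)+\frac{c_0B(\eta)}n .$$
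If $\hat\Pi$ is empty, we return $\{0\}$.

Let $\mathcal C'(\eta)$ be the same interval computed from pilot means and variances, with the same divisors $n_k$. Choose $\hat\eta$ measurably so that it minimizes
$$|\mathcal C'(\eta)|+\delta B(\eta)/\sqrt N$$
to within $\delta/\sqrt N$. Our CI is $\hat{\mathcal C}=\mathcal C(\hat\eta)$.

**Theorem 4.2 (Validity).** *There is a constant $c_0=c_0(\alpha,\delta,\varepsilon)$ such that $\hat{\mathcal C}$ is valid for all $n,N,K$ as above. So is $\mathcal C(\eta)$ for any fixed bounded $\eta$, with $B$ computed from sup norms.*

*Proof.* See Appendix A.1. ∎

To bound the length, put $e_n=(K^3/n)^{1/(2+2\gamma)}$. Call a sequence $\varrho_n\ge e_n$ a **policy radius** if, with probability tending to one, $\max_k\|g_k-\pi_k\|_2\le\varrho_n$ for every $g\in\hat\Pi$.

**Theorem 4.3 (Length).** *Let $P$, $N$ and $K$ depend on $n$. Suppose that a policy radius satisfies*
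$$K^{3/2}\varrho_n^{1-\gamma}\sqrt{N/n}\to0.\tag{4}$$
*Then for any deterministic matched predictors $\eta_n$ with components in $\mathcal F$, with probability tending to one,*
$$|\hat{\mathcal C}|\le2z_\delta\sqrt{\frac{V(\eta_n)}{1-2\delta}}+\frac{3\delta B(\eta_n)}{\sqrt N},\qquad V(\eta)=\frac{\mathrm{Var}_0(\Delta_{\pi,\eta})}n+\frac KN\sum_{k\ge1}\mathrm{Var}_k(h_k).$$

*Proof.* See Appendix A.2. ∎

***Can any other CI be shorter?*** Fix $P$ and $K$, and let $N/n\to\lambda<\infty$. Define
$$v(\eta)=\mathrm{Var}_0(\Delta_{\pi,\eta})+\frac K\lambda\sum_{k\ge1}\mathrm{Var}_k(h_k),\qquad v^*=\inf\{v(\eta):\eta\text{ matched and square integrable}\}.$$
Call the policies **interior** if there is a linear space $\mathcal T$ of bounded functions, dense in $L^2(Q_W)$, such that $\pi_k+tf\in\mathcal G$ for each $k\ge1$, each $f\in\mathcal T$ and all small $|t|$. This holds in the interior of a $C^p$ ball.

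**Theorem 4.4 (Exact optimal length).** *Let $Q$ be complete and the policies interior. Put $\ell^*=2z_{1-\alpha/2}\sqrt{v^*}$.*

*(a) If valid intervals satisfy $P(\sqrt n|\mathcal C_n|\le\ell)\to1$, then $\ell\ge\ell^*$.*

*(b) For every $\ell>\ell^*$, some valid intervals satisfy $P(\sqrt n|\mathcal C_n|\le\ell)\to1$. If matched predictors from $\mathcal F$ approach $v^*$, then $\hat{\mathcal C}$ does so for all sufficiently small $\delta$.*

*Proof.* See Appendix A.4. ∎

Theorem 4.4 needs no convergence rate for the policies. Recovering them may be an arbitrarily ill-posed problem.

## 5 The Optimal Rate under Logistic Policies

We now let $N/n$ diverge and evaluate the optimal length under a standard model of hospital variation. The CI is not told that this model holds, and it stays valid when the model fails.

**Assumption 5.1.** The law $Q$, the policy $\pi_0$, a severity score $S(w)$, and nondegenerate intervals $[s_-,s_+]$ and $[\theta_-,\theta_+]$ are fixed and satisfy the following.

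1. *(Logistic policies)* For $k\ge1$, $\pi_k(w)=\operatorname{expit}(\theta_k+S(w))$. The intercept $\theta_k$ lies in the $k$th of $K$ equal subintervals of $[\theta_-,\theta_+]$.
2. *(Regularity)* The functions $S,\pi_0,\mu_0,\mu_1$ are $C^\infty$, and $W$ has a density bounded away from zero. The score takes values in $[s_-,s_+]$. Its conditional density $\nu(s|x)$ given $X$ lies between $c$ and $C$ on that interval.
3. *(The outcome is informative about $U$)* There is an integer $j_0$ with the following property. For both $a$, every $j\ge1$ and every $f\in C^{j+j_0}$, some $f_a^\dagger(x,y)$ satisfies
$$\mathbb E[f_a^\dagger(X,Y(a))\mid W]=f(W),\qquad\|f_a^\dagger\|_{C^j}\le C_j\|f\|_{C^{j+j_0}}.$$
4. *(The outcome does not reveal $U$)* There are intervals $J_a(x)$ of a fixed positive length, measurable in $x$, on which $Y(a)$ given $W=(x,u)$ has density at least $c$ for all $u$.

**Example:** Let $U$ be scalar, let $S=s_-+(s_+-s_-)U$, and let $W$ have a density bounded above and away from zero. Take
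$$Y(a)=m_a(X)+\beta_aU+\xi_a ,$$
scaled to lie in $[0,1]$. Here $m_a$ is smooth, $\xi_a$ is independent of $W$ and uniform on $[-\sigma,\sigma]$, and $0<|\beta_a|<2\sigma$.

Condition 4 holds because, for each $x$, the conditional supports share an interval of length $2\sigma-|\beta_a|$. For condition 3, extend $f$ in $u$ so that it vanishes outside a small neighborhood of $[0,1]$, and set
$$f_a^\dagger(x,y)=\frac{2\sigma}{\beta_a}\,\partial_uf\Big(x,\frac{y-m_a(x)-\sigma}{\beta_a}\Big).$$
Its conditional mean is $f(x,u)-f(x,u-2\sigma/\beta_a)=f(x,u)$. Hence $j_0=1$.

**The exponent:** With $z=e^{-\theta}$, a policy equals $e^s/(e^s+z)$. As a function of $z$, it has a pole in $I_S$, and the hospitals lie in $I_\theta$, where
$$I_S=[-e^{s_+},-e^{s_-}],\qquad I_\theta=[e^{-\theta_+},e^{-\theta_-}].$$
The point $z=0$ treats everyone, and $z=\infty$ treats no one. Let $\omega$ be the continuous function on the Riemann sphere that equals $0$ on $I_S$, equals $1$ on $I_\theta$, and is harmonic elsewhere. Define
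$$\kappa_1=\omega(0),\qquad\kappa_0=\omega(\infty),\qquad\kappa=\min(\kappa_0,\kappa_1)\in(0,1).$$
Explicitly, if $D$ is the monic quartic whose roots are the four endpoints, then
$$\kappa_1=\int_{-e^{s_-}}^{0}\frac{dz}{\sqrt{|D(z)|}}\Bigg/\int_{-e^{s_-}}^{e^{-\theta_+}}\frac{dz}{\sqrt{|D(z)|}} .$$
The same formula gives $\kappa_0$ after the reflection $(\theta,s)\mapsto(-\theta,-s)$.

**Theorem 5.2 (Optimal rate).** *Let Assumptions 3.1, 3.2 and 5.1 hold.*

*(a) Fix $\zeta\in(0,1)$. Let $\mathcal G$ be a $C^p$ ball and let $\mathcal F=C^p$, for an integer $p\ge p_0(\zeta,d,j_0)$. Suppose that $n\to\infty$ with*
$$Kn\le N\le n^{2-\zeta},\qquad C_1\log^2(eN/n)\le K\le n^{o(1)},$$
*where $C_1$ depends only on the two intervals. Then the valid interval $\hat{\mathcal C}$ satisfies*
$$P\Big(|\hat{\mathcal C}|\le C\,n^{-(1-\kappa)/2}N^{-\kappa/2}\Big)\to1 .$$

*(b) For all $n,N,K$, every valid interval satisfies*
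$$P\Big(|\mathcal C|\ge c\max\big\{n^{-(1-\kappa)/2}N^{-\kappa/2},\ c^Kn^{-1/2}\big\}\Big)\ge\tfrac12-\alpha .$$

*(c) Suppose the large datasets are concatenated, that is, replaced by $N$ independent draws from their equal mixture without hospital labels. Then for all $n,N,K$, every valid interval satisfies*
$$P\big(|\mathcal C|\ge c\,n^{-1/2}\big)\ge\tfrac12-\alpha.$$

*Parts (b) and (c) hold even if all policies are known.*

*Proof.* See Appendices A.5 and A.6. ∎

Suppose that $[\theta_-,\theta_+]=[-s_+,-s_-]$, so that hospitals shift the log-odds as much as severity does. Then $I_\theta=-I_S$ and $\omega(-z)=1-\omega(z)$, which gives $\kappa=1/2$. The optimal length is then of order $(nN)^{-1/4}$.

Part (b) also shows that the optimal rate needs at least of order $\log(N/n)$ hospitals. Its proof shows that the large datasets alone do not identify $\tau$ for any $K$.

## 6 Extension to RCT + Observational Datasets

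If $\mathcal D^0$ is a randomized controlled trial (RCT), fix $g_0=\pi_0$ in Steps B to D. All upper bounds remain true. So do the lower bounds, because their proofs never vary $\pi_0$. Confounded data can therefore improve the *rate* of a valid CI from a randomized trial.

The next result shows where the impossibility phenomenon of Chen et al. (2021) persists.

**Proposition 6.1.** *Suppose that a nonconstant coordinate $U_1$ of $U$ is independent of the vector of all other covariates and both potential outcomes, and that no policy depends on $U_1$. Suppose also that $\mathbb E\,\mathrm{Var}(Y(1)\mid W)>0$, and that for some $\beta>0$ the class $\mathcal G$ contains $\pi_k\{1+\beta(U_1-\mathbb EU_1)\}$ for all $k\ge1$. Then for all $N$ and $K$, every valid interval satisfies $P(|\mathcal C|\ge cn^{-1/2})\ge\frac12-\alpha$.*

*Proof.* See Appendix A.7. ∎

The bound also holds if $\mathcal D^0$ does not record $U_1$, since this only discards data. A faster rate therefore needs the small dataset to record the variables on which policies may depend.

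Taking $U=U_1$ gives large datasets that are in fact unconfounded, and these allow no faster rate. The confounded datasets of Section 5 do allow one, because their outcomes carry information about whom each hospital treated.

## 7 Discussion

**Relevance:** Differences between hospital policies are a source of precision. Under the conditions of Theorem 5.2, they raise the effective sample size from $n$ to $n^{1-\kappa}N^\kappa$ without weakening coverage. Hospital labels should therefore be kept when records are combined.

**Limitations & future work:** Coverage rests on a common population, on the small dataset recording all confounders, and on the class $\mathcal G$. The faster rate holds at informative populations, and Proposition 6.1 rules it out in the worst case. With a scalar outcome, completeness is mainly plausible for a one-dimensional $U$. We do not settle the rate when $N$ is of order $n^2$ or larger, or whether $\log(N/n)$ hospitals suffice. We also do not study efficient computation of Step D.

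## A Proofs

We use the following inequality (Maurer & Pontil, 2009, Theorem 10). For $l\ge2$ i.i.d. variables in an interval of length $R$, the sample and population standard deviations satisfy
$$P\Big(|\widehat{\mathrm{sd}}-\mathrm{sd}|>R\sqrt{2x/(l-1)}\Big)\le2e^{-x}.\tag{5}$$

### A.1 Proofs of Lemma 4.1 and Theorem 4.2

**Lemma 4.1.** If $g=\pi$, inverse weighting shows that the first line of (3) has mean $\tau$ and that the $k$th bracket has mean $\mathbb E_kh_k$.

If $\eta$ is matched, both expressions in braces in (3) have mean zero given $(W,A)$. Then $\mathbb E_0\Delta_{g,\eta}=\tau-\sum_k\mathbb E\bar h_k$, while $\mathbb E_kh_k=\mathbb E\bar h_k$ by (2). ∎

**Theorem 4.2.** Each $\hat\Gamma_k(\pi)$ has mean zero, and $\mathbb E\|\hat\Gamma_k(\pi)\|^2\le2/(\varepsilon^2\delta n)$. Markov's inequality gives $P(\pi\notin\hat\Pi)\le\delta$.

Condition on the pilot, so that $\eta$ and $B=B(\eta)$ are fixed. By Lemma 4.1, $Z=\hat\tau(\pi,\eta)-\tau$ is a sum of independent centered variables. Each is bounded by $b=CB/n$. Let $s^2=\mathrm{Var}(Z)$.

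If $s\ge2b/\delta$, the Berry–Esseen error for the distribution function of $Z/s$ is at most $b/s\le\delta/2$. Hence $P(|Z|>z_\delta s)\le\alpha-2\delta$. If $s<2b/\delta$, Chebyshev's inequality gives $P(|Z|>2b\delta^{-3/2})\le\delta\le\alpha-2\delta$. In both cases,
$$P\big(|Z|>z_\delta s+2b\delta^{-3/2}\big)\le\alpha-2\delta .$$

The ranges of $\Delta_{\pi,\eta},h_1,\dots,h_K$ have total length at most $CB$. The triangle inequality and (5) give
$$\mathbb E\{\hat s(\pi,\eta)-s\}^2\le\sum_{k\ge0}\mathbb E(\widehat{\mathrm{sd}}_k-\mathrm{sd}_k)^2/n_k\le CB^2/n^2 .$$
Thus $s\le\hat s(\pi,\eta)+CB/(n\sqrt\delta)$ except with probability $\delta$.

The three exceptional events have total probability at most $\alpha$. Outside them, $\pi\in\hat\Pi$ and $|Z|\le\hat w$, provided $c_0$ is large enough. Hence $\tau\in\mathcal C(\eta)$. ∎

### A.2 Proof of Theorem 4.3

Put $r_n=K^{3/2}\varrho_n^{1-\gamma}/\sqrt n$. Condition (4) says that $r_n\sqrt N\to0$, and it implies $e_n\le\varrho_n\to0$. Let $\mathcal B$ be the deterministic set of $g\in\mathcal G^{K+1}$ with $\max_k\|g_k-\pi_k\|_2\le\varrho_n$. We may assume $\emptyset\ne\hat\Pi\subset\mathcal B$. Steps 2 and 3 apply to both the pilot and the main samples.

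(1) **Entropy.** The function $\Delta_{g,\eta}/B(\eta)$ is uniformly bounded. It is Lipschitz in sup norm in each of the $O(K)$ arguments $1/B$, $m/B$, $h_k/B$, $\bar h_k/B$ and $g_k$. Cover each argument at radius $t/(CK)$. The resulting class has sup-norm entropy at most $CK^3t^{-2\gamma}$, and the same bound holds for its bracketing entropy.

(2) **Means.** For $g\in\mathcal B$, the function $f=(\Delta_{g,\eta}-\Delta_{\pi,\eta})/B(\eta)$ satisfies
$$|f|\le C|g_0-\pi_0|+C\sum_{k\ge1}\frac{\|h_k-\bar h_k\|_\infty}{B(\eta)}|g_k-\pi_k| .$$
Its $L^2$ norm is therefore at most $C\varrho_n$.

For a uniformly bounded class with this radius and bracketing integral $\mathcal J$, Lemma 3.4.2 of VW gives
$$\mathbb E\sup_f|\mathbb P_0f-\mathbb E_0f|\le\frac{C\mathcal J}{\sqrt n}\Big(1+\frac{\mathcal J}{\varrho_n^2\sqrt n}\Big).$$
Here $\mathcal J\le CK^{3/2}\varrho_n^{1-\gamma}$. Since $\varrho_n\ge e_n$, the right side is at most $Cr_n$.

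(3) **Standard deviations.** Take $e_n$-nets of the class in Step 1 and of the unit ball of $\mathcal F$. Their log-cardinalities are at most $CK^3e_n^{-2\gamma}=Cne_n^2$. Apply (5) with a union bound over the nets and the datasets. With probability tending to one, every sample standard deviation in these classes is within $Ce_n$ of its population value.

For $g\in\mathcal B$, Step 2 also gives $|\mathrm{sd}_0(\Delta_{g,\eta})-\mathrm{sd}_0(\Delta_{\pi,\eta})|\le CB(\eta)\varrho_n$. Let $s(\eta)$ be the standard deviation of $\hat\tau(\pi,\eta)$. Uniformly in $g\in\mathcal B$ and $\eta$,
$$|\hat s(g,\eta)-s(\eta)|\le CB(\eta)\varrho_n/\sqrt n\le CB(\eta)r_n .$$

(4) **Selection.** Define
$$L(\eta)=\sup_{g,g'\in\hat\Pi}\mathbb E_0[\Delta_{g,\eta}-\Delta_{g',\eta}]+2z_\delta s(\eta),$$
and put $u=\delta/(2\sqrt N)$. We have $1/n\le r_n=o(u)$. By Steps 2 and 3, with probability tending to one, both $|\mathcal C(\eta)|$ and $|\mathcal C'(\eta)|$ are within $uB(\eta)$ of $L(\eta)$ for every $\eta$. On this event,
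$$|\mathcal C(\hat\eta)|\le|\mathcal C'(\hat\eta)|+2uB(\hat\eta)\le|\mathcal C'(\eta_n)|+2uB(\eta_n)+2u\le L(\eta_n)+5uB(\eta_n).$$
Because $\eta_n$ is matched, the supremum in $L(\eta_n)$ is zero by Lemma 4.1. Finally, $s(\eta_n)^2\le V(\eta_n)/(1-2\delta)$. ∎

### A.3 Supporting lemma: recovering the policies

**Lemma A.1.**

*(i) If $P$ and $K$ are fixed and $Q$ is complete, there is a policy radius $\varrho_n\to0$.*

*(ii) Let Assumption 5.1 hold, let $e_n\to0$, and let $\mathcal G$ be a $C^p$ ball with $p>j:=d+1+j_0$. Put $\vartheta=(j+d/2)/(p+d/2)$. Then $Ce_n^{1/(1+\vartheta)^2}$ is a policy radius.*

*Proof.* Let $\Gamma_k(g)=\mathbb E\hat\Gamma_k(g)$. For fixed $g$, the bounded-differences inequality gives
$$\|\hat\Gamma_k(g)-\Gamma_k(g)\|\le C(1+\sqrt x)/\sqrt n$$
except with probability $e^{-x}$. Both maps are Lipschitz in $(g_0,g_k)$ in sup norm. A union bound over $k$ and an $e_n$-net shows that, with probability tending to one, $\max_k\|\Gamma_k(g)\|\le Ce_n$ for every $g\in\hat\Pi$.

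Define
$$T_0f=\mathbb E[f(W)\Phi(W)],\qquad Tf=\sum_a(2a-1)\,\mathbb E[f(W)\Phi(X,a,Y(a))].$$
Then $\Gamma_0(g)=T_0(\pi_0-g_0)$, and for $k\ge1$,
$$\Gamma_k(g)=T(g_k-\pi_k)+\sum_a\mathbb E\Big[g_k(a|W)\Big(\frac{\pi_0(a|W)}{g_0(a|W)}-1\Big)\Phi(X,a,Y(a))\Big].$$
On the event above, every $g\in\hat\Pi$ therefore satisfies
$$\|T_0(g_0-\pi_0)\|\le Ce_n,\qquad\|T(g_k-\pi_k)\|\le Ce_n+\varepsilon^{-1}\|g_0-\pi_0\|_2 .\tag{6}$$

The reproducing kernel Hilbert space of $e^{-|v-v'|}$ on $\mathbb R^l$ is the Sobolev space $H^{(l+1)/2}$, and here $l\le d+1$. Every finite signed measure $M$ on the unit cube thus satisfies
$$\Big|\int f\,dM\Big|\le C\|f\|_{C^{d+1}}\Big\|\int\Phi\,dM\Big\| .\tag{7}$$

(i) By (7) and completeness, each of $T_0f=0$ and $Tf=0$ implies $\|f\|_2=0$ for bounded $f$. The sup-norm closure of $\mathcal G-\mathcal G$ is compact, and both operators are continuous on it. On this set, a small image therefore forces a small $L^2$ norm. Apply (6), first for $k=0$ and then for $k\ge1$.

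(ii) Let $f\in\mathcal G-\mathcal G$. Apply (7) to $f$ and to the function $(x,a,y)\mapsto af_1^\dagger(x,y)$. This gives
$$\|f\|_2^2\le C\|f\|_{C^j}\min\{\|T_0f\|,\|Tf\|\}.$$
The Gagliardo–Nirenberg inequality and the lower bound on the density of $W$ give
$$\|f\|_{C^j}\le C\|f\|_{C^p}^{\vartheta}\|f\|_2^{1-\vartheta}.$$
Hence $\|f\|_2\le C\min\{\|T_0f\|,\|Tf\|\}^{1/(1+\vartheta)}$. Use this in the two parts of (6) in turn. ∎

### A.4 Proof of Theorem 4.4

**Part (a).** We may take $Y(0)$ and $Y(1)$ to be independent given $W$. This changes neither $\tau$ nor the law of the data.

(1) **Paths.** Multiply the law of $W$ by $1+ts_W(w)$, and multiply the law of $Y(a)$ given $W$ by $1+ts_a(w,y)$. The functions $s_W$ and $s_a$ are bounded and have mean zero under the respective laws. For $k\ge1$, replace $\pi_k$ by $\pi_k+tf_k$ with $f_k\in\mathcal T$. These paths stay in the model for small $t$. Their observed scores are
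$$\dot\ell_0=s_W+s_A,\qquad\dot\ell_k=\mathbb E_k\Big[s_W+s_A+\frac{(2A-1)f_k(W)}{\pi_k(A|W)}\,\Big|\,X,A,Y\Big].$$
The likelihood ratios of single records are polynomials in $t$ with bounded coefficients. At scale $t=n^{-1/2}$, the experiment is therefore locally asymptotically normal with inner product
$$\langle\psi,\dot\ell\rangle=\mathbb E_0[\psi_0\dot\ell_0]+\frac\lambda K\sum_{k\ge1}\mathbb E_k[\psi_k\dot\ell_k].$$
Call a centered vector $\psi$ a *gradient* if $\langle\psi,\dot\ell\rangle$ equals the derivative of $\tau$ at $t=0$ along every path.

(2) **Matched predictors give gradients.** For matched $\eta$, let $\psi^\eta$ be the centered version of $(\Delta_{\pi,\eta},\frac K\lambda h_1,\dots,\frac K\lambda h_K)$. Then $\|\psi^\eta\|^2=v(\eta)$.

Along paths that change only $Q$, the identity $\mathbb E_0\Delta_{\pi,\eta}+\sum_k\mathbb E_kh_k=\tau$ persists by Lemma 4.1. Along paths that change only the policies, both $\mathbb E_kh_k=\mathbb E\bar h_k$ and $\tau$ are constant. Differentiating and using linearity shows that $\psi^\eta$ is a gradient.

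(3) **The efficient gradient has this form.** Let $\psi^*$ be the projection of any gradient onto the closed span of the scores. It is the gradient of least norm. Put $h_k=(\lambda/K)\psi_k^*$. The policy paths give
$$\mathbb E\big[f(W)\{h_k(X,1,Y(1))-h_k(X,0,Y(0))\}\big]=0\qquad\text{for all }f\in\mathcal T .$$
By density, the two conditional means given $W$ agree. Call their common value $\bar h_k$. With $m(\cdot,a)=\mu_a$, this defines a matched predictor $\eta^*$.

The gradients $\psi^{\eta^*}$ and $\psi^*$ can differ only in component $0$, and their difference is orthogonal to every $\dot\ell_0$. The closure of the scores $\dot\ell_0$ consists of the square-integrable sums $f(W)+r(W,A,Y)$ with $\mathbb Ef=0$ and $\mathbb E_0[r\mid W,A]=0$. It contains $\psi_0^*$ by construction, and it contains $\psi_0^{\eta^*}$ by (2) and (3). Hence $\psi^*=\psi^{\eta^*}$ and $\|\psi^*\|^2=v^*$.

(4) **Conclusion.** By contiguity, $\sqrt n|\mathcal C_n|\le\ell$ with probability tending to one under each local alternative. By validity, the midpoint of $\mathcal C_n$ then errs by more than $\ell/(2\sqrt n)$ with limiting probability at most $\alpha$.

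The local asymptotic minimax theorem (VW, Theorem 3.11.5) bounds the worst local limiting risk from below by the risk of $\mathcal N(0,\|\psi^*\|^2)$. For the loss $1\{|x|>\ell/2\}$, this gives $P(|\mathcal N(0,v^*)|>\ell/2)\le\alpha$. Thus $\ell\ge\ell^*$.

**Part (b).** Lemma A.1(i) implies (4). The statement about $\hat{\mathcal C}$ follows from Theorem 4.3: first choose $\eta$ with $v(\eta)$ close to $v^*$, and then choose $\delta$ small.

For the general statement, use $\eta^*$. Its components are square integrable, so their maxima over the $O(n)$ records are $o_P(\sqrt n)$. Clip them at a level $o(\sqrt n)$ that, with probability tending to one, affects no record. The resulting interval $\mathcal C(\eta)$ is valid by Theorem 4.2, and its term $c_0B/n$ is $o(n^{-1/2})$. With probability tending to one, its other ingredients equal those computed from $\eta^*$.

The map $g\mapsto\Delta_{g,\eta^*}$ is Lipschitz in sup norm with a square-integrable Lipschitz coefficient. By (1), these functions have a finite bracketing integral and form a Donsker class. Their squares form a Glivenko–Cantelli class.

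Lemma A.1(i) and dominated convergence show that $\Delta_{g,\eta^*}-\Delta_{\pi,\eta^*}$ tends to zero in $L^2$, uniformly over $\hat\Pi$, in probability. Its mean is zero by Lemma 4.1. Hence $\hat\tau(g,\eta^*)$ varies over $\hat\Pi$ by $o_P(n^{-1/2})$, and
$$\sqrt n\,|\mathcal C(\eta)|\to2z_\delta\sqrt{v^*/(1-\delta)}$$
in probability. Choose $\delta$ small. ∎

### A.5 Supporting lemma: extrapolating across hospitals

Integrals in $s$ are over $[s_-,s_+]$.

**Lemma A.2.** *Let $0<t\le1$.*

*(i) There is a function $b$ with $|b|\le1$ such that $\int b\ge ct^{\kappa_1}$ and*
$$\Big|\int b(s)\operatorname{expit}(\theta+s)\,ds\Big|\le Ct\qquad\text{for all }\theta\in[\theta_-,\theta_+].$$

*(ii) There is a function $b$ with $|b|\le1$ such that $\int b\ge c^{K+1}$ and $\int b(s)\operatorname{expit}(\theta_k+s)\,ds=0$ for all $k$.*

*(iii) If $K\ge C\log^2(e/t)$, there are weights with $\sum_kc_k=1$ and*
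$$\int\Big(1-\sum_kc_k\operatorname{expit}(\theta_k+s)\Big)^2ds+t^2K\sum_kc_k^2\le Ct^{2\kappa_1}.$$

*Proof.* Let $\Omega$ be the sphere with $I_S\cup I_\theta$ removed. It is doubly connected, so a conformal map $\phi$ sends it onto an annulus $\{q<|\cdot|<1\}$. This map extends continuously to the two sides of each slit. We arrange that $|\phi|=1$ on $I_S$ and $|\phi|=q$ on $I_\theta$, so that $|\phi|=q^\omega$. Such a map is unique up to rotation, so we can take $\phi(\bar z)=\overline{\phi(z)}$.

Let $\chi$ map the complement of $I_S$ conformally onto the unit disc, with the same symmetry and with $\chi(\infty)=0$. Then $\chi(0)\ne0$. Choose the integer $l\ge0$ with $q^{l+1}<t\le q^l$.

For a real constant $a_0$ and a real function $b$, consider
$$H(z)=a_0+\int\frac{b(s)e^s}{e^s+z}\,ds.\tag{8}$$
Then
$$H(0)=a_0+\int b,\qquad H(e^{-\theta})=a_0+\int b(s)\operatorname{expit}(\theta+s)\,ds.$$
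Conversely, let $H$ be analytic off $I_S$, real on the rest of the real axis, bounded by $2$, and zero at $\infty$. Cauchy's formula around $I_S$ represents $H$ in the form (8), with $a_0=0$ and $b(s)=-\operatorname{Im}H(-e^s+i0)/\pi$. In particular, $|b|\le1$.

(i) Take
$$H=\chi\cdot(\phi^l+q^{2l}\phi^{-l}).$$
The two boundary values of $\phi$ at a point of $I_\theta$ are conjugate and have modulus $q$. The second factor therefore equals $2\operatorname{Re}\phi^l$ from either side, so $H$ extends analytically across $I_\theta$.

We have $|H|\le2$ everywhere and $|H|\le2q^l\le Ct$ on $I_\theta$. Since $\phi(0)$ is real, the two summands have the same sign at $0$. Hence $|H(0)|\ge|\chi(0)|q^{l\kappa_1}\ge ct^{\kappa_1}$. Take the corresponding $b$, changing its sign if necessary.

(ii) Put $\chi_k=\chi(e^{-\theta_k})$ and take
$$H=\chi\prod_k\frac{\chi-\chi_k}{1-\chi_k\chi}.$$
This function is bounded by $1$ and vanishes at every $e^{-\theta_k}$. Each factor has modulus at least $c$ at $0$, because $0\notin I_\theta$. Take the corresponding $b$ with the appropriate sign.

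(iii) Let $H$ be given by (8), with $b$ smooth and compactly supported in $(s_-,s_+)$. Put
$$M=|a_0|+\|b\|_{L^2},\qquad\|H\|_K^2=K^{-1}\sum_kH(e^{-\theta_k})^2 .$$
By the Plemelj formulas and the $L^2$ boundedness of the Hilbert transform, the boundary values of $H$ on $I_S$ have $L^2$ norm at most $CM$.

The function $H(z)\phi(z)^{-l}\chi(z)/z$ is $O(z^{-2})$ at infinity, and its only possible pole in $\Omega$ is at $0$. Integrating it around both slits gives
$$|H(0)|\le Ct^{\kappa_1}\Big(M+t^{-1}\int_{\theta_-}^{\theta_+}|H(e^{-\theta})|\,d\theta\Big).\tag{9}$$

We next discretize the integral. The function $\theta\mapsto H(e^{-\theta})$ is analytic and bounded by $CM$ on the strip $|\operatorname{Im}\theta|\le1$. Truncating its Chebyshev series gives a polynomial $F$ of degree $l'\le C\log(e/t)$ that is within $CtM$ of it on $[\theta_-,\theta_+]$.

The $L^1$ Markov inequality (Hille et al., 1937) states that $\int|F'|\le Cl'^2\int|F|$ on this interval. Summing over the $K$ subintervals,
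$$\int|F|\le\frac CK\sum_k|F(\theta_k)|+\frac CK\int|F'|\le\frac CK\sum_k|F(\theta_k)|+\frac{Cl'^2}K\int|F| .$$
By the hypothesis on $K$, the last term can be absorbed into the left side. The integral in (9) is therefore at most $C(\|H\|_K+tM)$.

Equation (8) also gives $|a_0|\le\|H\|_K+C\|b\|_{L^2}$. Together these bounds yield
$$|H(0)|\le Ct^{\kappa_1}\big(\|b\|_{L^2}^2+t^{-2}\|H\|_K^2\big)^{1/2}.$$
So $H(0)$ is a bounded linear functional of $\big(b,(H(e^{-\theta_k}))_k\big)$ on a subspace of $L^2\oplus\mathbb R^K$. By the Hahn–Banach and Riesz theorems, there are $R\in L^2$ and weights $c_k$ such that, for all these $a_0$ and $b$,
$$a_0+\int b=\int Rb+\sum_kc_kH(e^{-\theta_k}),\qquad\|R\|_{L^2}^2+t^2K\sum_kc_k^2\le Ct^{2\kappa_1}.$$
Setting $b=0$ gives $\sum_kc_k=1$. Setting $a_0=0$ gives $R(s)=1-\sum_kc_k\operatorname{expit}(\theta_k+s)$. ∎

Since $1-\operatorname{expit}(\theta+s)=\operatorname{expit}(-\theta-s)$, the lemma also holds with $1-\operatorname{expit}$ in place of $\operatorname{expit}$ and $\kappa_0$ in place of $\kappa_1$.

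### A.6 Proof of Theorem 5.2

Put $t=\sqrt{n/N}$. The claimed rate is $t^\kappa/\sqrt n$.

**Part (a).**

(1) **Condition (4).** Take $\gamma=(d+1)/(2p)$. Both $\gamma$ and the exponent $\vartheta$ of Lemma A.1(ii) tend to zero as $p\to\infty$. Choose $p_0>d+1+j_0$ so that, for all $p\ge p_0$,
$$\Lambda:=\frac{1-\gamma}{(1+\gamma)(1+\vartheta)^2}>1-\zeta .$$
Because $K=n^{o(1)}$, the left side of (4) is at most $n^{(1-\zeta-\Lambda)/2+o(1)}$, which tends to zero.

(2) **A matched predictor.** Apply Lemma A.2(iii) and its reflected version, and use that $S(W)$ has a bounded density. For $i\in\{0,1\}$, we obtain weights $c_k^i$ with
$$\sum_kc_k^i=1,\qquad\Big\|i-\sum_kc_k^i\pi_k\Big\|_2\le Ct^\kappa,\qquad K\sum_k(c_k^i)^2\le Ct^{2\kappa-2}.\tag{10}$$
Using Assumption 5.1(3) with $j=p$, define
$$G_i(x,a,y)=\begin{cases}y,&a=i,\\(\mu_i)_a^\dagger(x,y),&a\ne i.\end{cases}$$
Then $\|G_i\|_{C^p}\le C$, and $\mathbb E[G_i(X,a,Y(a))\mid W]=\mu_i(W)$ for both $a$. Hence the predictor $\eta_n$ given by
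$$m(\cdot,a)=\mu_a,\qquad h_k=c_k^1G_1-c_k^0G_0,\qquad\bar h_k=c_k^1\mu_1-c_k^0\mu_0$$
is matched.

(3) **Its variance and size.** We have $\sum_k\bar h_k=\mu_1-\mu_0$. Substituting into (3),
$$\Delta_{\pi,\eta_n}=\sum_{i=0}^1(2i-1)\Big(1\{a=i\}-\sum_kc_k^i\pi_k(a|w)\Big)\frac{G_i(x,a,y)-\mu_i(w)}{\pi_0(a|w)} .$$
Because the weights sum to one, the large parenthesis has absolute value $|i-\sum_kc_k^i\pi_k(w)|$ for both $a$. By (10) and the Cauchy–Schwarz inequality,
$$V(\eta_n)\le C\Big(\frac{t^{2\kappa}}n+\frac{t^{2\kappa-2}}N\Big)=\frac{2Ct^{2\kappa}}n,\qquad\frac{B(\eta_n)}{\sqrt N}\le\frac{Ct^{\kappa-1}}{\sqrt N}=\frac{Ct^\kappa}{\sqrt n}.$$
Theorem 4.3 now proves (a).

**Parts (b) and (c).** We use a two-point argument. Suppose that $P'$ is in the model and that the laws of the full data under $P$ and $P'$ are within total variation $\frac12-\alpha$. Under $P$, a valid interval then contains both $\tau(P)$ and $\tau(P')$ with probability at least $1-2\alpha-(\frac12-\alpha)$. Thus
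$$P\big(|\mathcal C|\ge|\tau(P')-\tau(P)|\big)\ge\tfrac12-\alpha.\tag{11}$$

Let $\operatorname{sgn}_x(y)$ equal $1$ on the upper half of $J_1(x)$, $-1$ on its lower half, and $0$ elsewhere. Given $b$ with $|b|\le1$, form $P'$ by adding the signed density
$$\rho\,\frac{b(S(w))}{\nu(S(w)|x)}\operatorname{sgn}_x(y)$$
to the conditional law of $Y(1)$ given $W=w$. The policies, the law of $W$ and the conditional law of $Y(0)$ are unchanged. By conditions 2 and 4 of Assumption 5.1, this defines a probability law for all $\rho$ below a fixed constant. It has three properties.

- The ATE changes by $\rho\,(|J_1|^2/4)\int b$.
- One record of $\mathcal D^0$ has $\chi^2$ divergence at most $C\rho^2$.
- In $\mathcal D^k$, the density of $(A=1,Y)$ given $X=x$ changes by $\rho D_k\operatorname{sgn}_x(y)$, where $D_k=\int b(s)\operatorname{expit}(\theta_k+s)\,ds$. That density is at least $c\varepsilon$ on $J_1(x)$, so one record has $\chi^2$ divergence at most $C\rho^2D_k^2$.

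The Kullback–Leibler divergence of the full data is therefore at most $C\rho^2(n+N\max_kD_k^2)$.

For $b$ from Lemma A.2(i) or (ii), this bound is at most $C\rho^2n$. Take $\rho=c/\sqrt n$ with $c$ small. Pinsker's inequality and (11) give the lower bounds $ct^{\kappa_1}/\sqrt n$ and $c^{K+1}/\sqrt n$. Perturbing $Y(0)$ instead gives $ct^{\kappa_0}/\sqrt n$. Taking the largest of the three proves (b).

With $b$ from Lemma A.2(ii), the laws of the large datasets do not change at all, while $\tau$ does. These datasets therefore do not identify $\tau$.

For (c), the mixture is a single dataset with policy $\bar\pi(s)=K^{-1}\sum_k\operatorname{expit}(\theta_k+s)$. Let $b=\varepsilon/\bar\pi$ on the lower half of $[s_-,s_+]$ and $b=-\varepsilon/\bar\pi$ on the upper half. Then $|b|\le1$ and $\int b\bar\pi=0$, so the law of the mixture is unchanged. Since $\bar\pi'\ge\varepsilon(1-\varepsilon)$, we have $\int b\ge c$. Apply (11) with $\rho=c/\sqrt n$. ∎

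### A.7 Proof of Proposition 6.1

Put $Z=U_1-\mathbb EU_1$. Under $P'$, use the policies $\pi_k(1+\beta Z)$ for $k\ge1$, and multiply the conditional law of $Y(1)$ by
$$1+\rho\,(Z-\beta\,\mathbb EZ^2)\{y-\mu_1(w)\}.$$
Since $\mathbb EZ=0$ and $\mathbb E[(1+\beta Z)(Z-\beta\mathbb EZ^2)]=0$, integrating out $U_1$ shows that every large dataset has the same law as under $P$.

One record of $\mathcal D^0$ has $\chi^2$ divergence at most $C\rho^2$. The ATE changes by $-\rho\beta\,\mathbb EZ^2\;\mathbb E\,\mathrm{Var}(Y(1)\mid W)$. Apply (11) with $\rho=c/\sqrt n$. ∎
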